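\documentclass[conference, 9pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand\G{\mathcal G}
\newcommand\D{\mathcal D}
\newcommand\M{\mathcal M}
\newcommand\V{\mathcal V}
\renewcommand\P{\mathbf P}
\newcommand\C{\mathbf C}
\newcommand\RR{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\id{\mathrm{id}}
\DeclareMathOperator\Lens{Lens}
\DeclareMathOperator\Ctx{Ctx}
\DeclareMathOperator\Loc{Loc}
\DeclareMathOperator\reg{reg}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\br{br}
\title{Computing Approximate Equilibria Compositionally\\ for Open Games with Bounded Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Open games allow a large game to be written as a short program in which components are named, composed and reused. We show that such a program can be solved approximately without being unfolded. Consider finite open games with chance moves, utilities in $[0,1]$, one player for each decision, and a fixed bound on the boundaries of all components. For these games a mixed $\eps$-Nash equilibrium can be computed in time polynomial in $1/\eps$ and the length of the program, with an exponent depending on the bound. The game may have exponentially many players, imperfect information, and any nesting of sequential and simultaneous play. The solver builds a small table for each component from the tables of its parts, and a topological argument shows that the tables never run out of solutions. For programs without reuse the running time is nearly linear in the length. In contrast, approximating the best equilibrium payoff is NP-hard for programs with reuse.
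\end{abstract}

\section{Introduction}

A program can be far shorter than the object it describes, because a component that is defined once can be used many times. The \emph{open games} of Ghani, Hedges, Winschel and Zahn \cite{ghwz} bring this economy to game theory. An open game exchanges moves and outcomes with its environment through two boundaries. Open games can be composed in sequence with $\circ$ and side by side with $\otimes$. A short list of definitions can therefore describe a game with exponentially many players, whose normal form has doubly exponential size.

A model also has to be solved. The paper \cite{ghwz} closes by proposing that numerical methods might be combined along the structure of a game in order to find its equilibria. We carry this out for finite open games with chance moves, in which utilities lie in $[0,1]$, each occurrence of a decision is a separate player, and all components have boundaries of size at most a constant $w$. Our main result (Theorem~\ref{thm:main}) computes a mixed $\eps$-Nash equilibrium in time polynomial in $1/\eps$ and the \emph{length of the program}. Every player is also nearly optimal conditionally on each observation of probability at least $\tau$, at a cost polynomial in $\log(1/\tau)$. The exponent grows quickly with $w$, so the result concerns how the cost scales with the size of the model.

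The obvious approach is to tabulate, on a grid, how each component can behave in equilibrium in each context. This fails. The errors in two components add up when they are composed, so with reuse the error can grow exponentially in the length of the program. Recursive majority voting shows that it really does. In fact, unless $\mathrm P = \mathrm{NP}$, no polynomial time algorithm approximates the set of equilibrium payoffs even to constant accuracy (Theorem~\ref{thm:hard}).

Our solver does not try to approximate this set. For each component it stores a few actual strategy profiles, whose behaviour it knows to high precision. It combines the stored profiles, tests which pairs fit together, and keeps one from each group that behave alike. Whatever survives is an approximate equilibrium. The difficulty is to prove that anything survives. We show that the stored profiles sweep across all contexts in small steps. In a composite game the two components can take their steps one at a time, so the step size does not double. A dimension count then shows that only boundedly many steps need be in progress at once, however many players the component contains.

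There are two main precedents for the solver. The first is the dynamic programme of Kearns, Littman and Singh \cite{kls} for approximate equilibria of graphical games on trees. The second is the trimming of lists of partial solutions, which goes back to Ibarra and Kim \cite{ik} and was used by Mau\'a, de Campos and Zaffalon \cite{mcz} to optimise influence diagrams of bounded treewidth and bounded domains. These algorithms work on the unfolded model, and their analyses show that a substitute for every solution is retained. Succinct inputs have been treated for graph optimisation \cite{mhsr}, for games on grids by means of symmetry \cite{dp}, and for Markov decision processes given by string diagrams \cite{weah}. Symmetry does not suffice here, since different copies of a component face different contexts. We know of no earlier algorithm for our class of games that is polynomial in the length of the program.

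Section~\ref{sec:operators} recalls the composition operators. Section~\ref{sec:programs} defines programs and their equilibria, and Section~\ref{sec:examples} gives two examples. The solver is described in Section~\ref{sec:tables} and the topological argument in Section~\ref{sec:switching}. Section~\ref{sec:solving} deduces the main theorem. Section~\ref{sec:flat} treats programs without reuse, Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:conclusion} lists some open problems.

\section{Lenses, contexts and operators}\label{sec:operators}

All sets of observations, moves and outcomes are finite and nonempty. We write $\Delta(\Omega)$ for the set of probability distributions on $\Omega$, and $2$ for $\{0,1\}$.

A \emph{boundary} is a pair of sets $(X,S)$, and its \emph{size} is $|X||S|$. A \emph{lens} $\ell : (X,S) \to (Y,R)$ consists of a play function $\P : X \to Y$ and a coplay function $\C : X \times R \to S$. A \emph{context} for such lenses consists of a state $x \in X$ and a continuation $k : Y \to R$.

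Each composition operator of \cite{ghwz} does two things. It composes lenses, and it derives a local context for each component from the outer context and the lens of the other component. For $\ell_1$ followed by $\ell_2$, the composite $\ell_2 \circ \ell_1$ has play function $\P_2 \circ \P_1$ and coplay function $(x,q) \mapsto \C_1(x, \C_2(\P_1(x), q))$. The local contexts are
\begin{align*}
\Loc_1((x,k), \ell_2) &= \big(x,\ y \mapsto \C_2(y, k(\P_2(y)))\big) \\
\Loc_2((x,k), \ell_1) &= (\P_1(x), k)
\end{align*}
The lens $\ell_1 \otimes \ell_2$ acts componentwise, and
\[ \Loc_1(((x_1,x_2),k), \ell_2) = \big(x_1,\ y_1 \mapsto \pi_1 k(y_1, \P_2(x_2))\big) \]
with $\Loc_2$ defined symmetrically. Our solver uses only the shape of these data.

\begin{definition}
A \emph{type} $A$ is a pair of finite nonempty sets $\Lens(A)$ and $\Ctx(A)$. An \emph{operator} from types $A_1, A_2$ to a type $A$ consists of three functions:
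\begin{itemize}
\item $* : \Lens(A_1) \times \Lens(A_2) \to \Lens(A)$
\item $\Loc_1 : \Ctx(A) \times \Lens(A_2) \to \Ctx(A_1)$
\item $\Loc_2 : \Ctx(A) \times \Lens(A_1) \to \Ctx(A_2)$
\end{itemize}
We extend each function to distributions by drawing its two arguments independently.
\end{definition}

Each pair of boundaries gives a type, written $(X,S) \to (Y,R)$, and $\circ$ and $\otimes$ are operators between such types. Other types and operators will be needed only in Section~\ref{sec:flat}.

\section{Programs and their equilibria}\label{sec:programs}

\begin{definition}
There are two kinds of \emph{atom}:
\begin{itemize}
\item A \emph{chance atom} of type $A$ is a rational distribution on $\Lens(A)$.
\item A \emph{decision} has a type $(X,1) \to (Y,R)$ and a rational utility function $u : R \to [0,1]$. Its lenses are the functions $f : X \to Y$, which are its pure strategies.
\end{itemize}
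\end{definition}

The functions, counits and structure morphisms of \cite{ghwz} are chance atoms concentrated on one lens. Stochastic functions are also chance atoms, being mixtures of functions. In particular any rational utility in $[0,1]$ can be delivered as the expectation of a bit, so a payoff wire need only carry the set $2$.

\begin{definition}
A \emph{program} is a list of \emph{modules}. Each module is an atom, or a composite $\G_1 * \G_2$ of two earlier modules, possibly equal, under an operator of matching types. Atoms have \emph{height} $0$, and a composite has height one more than the higher of its parts. The last module is the \emph{root}.
\end{definition}

We write $\Lens(\G)$ and $\Ctx(\G)$ for the two sets in the type of $\G$. Throughout, $s$ is the number of modules, $h \ge 1$ is an upper bound on their heights, and $N$ is an upper bound on all $|\Lens(\G)|$ and $|\Ctx(\G)|$. We can always take $h \le s$. For a program over $\circ$ and $\otimes$ whose boundaries have size at most $w$, we can take $N = w^{w^2+w}$.

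The set $\Sigma_\G$ of \emph{profiles} of a module is a singleton for a chance atom, $\Delta(Y^X)$ for a decision, and $\Sigma_{\G_1} \times \Sigma_{\G_2}$ for a composite. Thus two copies of a module contain different players, who need not play alike. A profile has a \emph{behaviour} $[\sigma] \in \Delta(\Lens(\G))$. This is the given distribution for a chance atom and $\sigma$ itself for a decision, and
\[ [(\sigma_1,\sigma_2)] = [\sigma_1] * [\sigma_2] \]

Fix $\tau \in (0,1]$. For a decision $\D$ and a \emph{mixed context} $c \in \Delta(\Ctx(\D))$, put
\[ p_c(x) = \sum_k c(x,k) \qquad U_c(x,y) = \sum_k c(x,k)\, u(k(y)) \]
So $p_c(x)$ is the probability of observing $x$. When it is positive, $U_c(x,y)/p_c(x)$ is the conditional expected utility of the move $y$.

\begin{definition}
The \emph{regret} of a pure strategy $f$ in $c$ is
\[ \reg(f,c) = \max_{x,y} \frac{U_c(x,y) - U_c(x,f(x))}{p_c(x) + \tau} \]
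The regret $\reg(\sigma,c)$ of a profile is $0$ for a chance atom and $\max_{f \in \supp\sigma} \reg(f,c)$ for a decision. For a composite it is the larger of
\[ \reg(\sigma_1, \Loc_1(c,[\sigma_2])) \quad\text{and}\quad \reg(\sigma_2, \Loc_2(c,[\sigma_1])) \]
We call $\sigma$ an \emph{$(\eps,\tau)$-equilibrium} in $c$ if $\reg(\sigma,c) \le \eps$.
\end{definition}

To interpret this, unfold the module into a tree. Independently draw a context for its root from $c$ and a lens at every leaf. Apply $*$ upwards and $\Loc$ downwards. Each player then has a context $(x,k)$ that does not depend on her own strategy $f$, and receives $u(k(f(x)))$. This is an ordinary finite game, and for $\circ$ and $\otimes$ these are the payoffs that decisions maximise in \cite{ghwz}. Disjoint subtrees are independent, so the recursion in the definition computes the law of each player's context.

Hence regret $0$ means mixed Nash equilibrium. In an $(\eps,\tau)$-equilibrium, every move played after an observation of probability at least $\tau$ is conditionally optimal to within $2\eps$. Summing over observations, no player gains more than $\eps(1+|X|\tau)$ by deviating. If $\tau \le 1/N$ we therefore have a $2\eps$-Nash equilibrium in the usual sense.

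{\em Relationship with Bayesian open games:} Probability was introduced into open games in \cite{gkln} and \cite{bhz}. As in \cite{bhz}, our contexts allow the state and the continuation to be correlated, which is how hidden information is represented. Distributions over deterministic lenses are a redundant representation, but they make every operator affine in each argument.

We need a distance that is sensitive to small probabilities. For $\mu,\nu \in \Delta(\Omega)$ define
\[ d(\mu,\nu) = \max_{\varphi : \Omega \to [0,1]} \left| \log \frac{\mu\varphi + \tau}{\nu\varphi + \tau} \right| \]
where $\mu\varphi$ is the expectation of $\varphi$. This is a metric.

\begin{lemma}\label{lem:metric}
The following hold.
\begin{enumerate}
\item The maximum is attained at a $0$--$1$ valued $\varphi$, the balls of $d$ are convex, and $d(\mu,\nu) \le \|\mu-\nu\|_1/\tau$.
\item Each of $*$, $\Loc_1$ and $\Loc_2$ is nonexpansive in each argument separately, both for $d$ and for $\|\cdot\|_1$.
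\item For every module, $|\reg(\sigma,c) - \reg(\sigma,c')| \le 4\, d(c,c')$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $d(\mu,\nu) \le r$ iff $\mu\varphi+\tau \le e^r(\nu\varphi+\tau)$ and $\nu\varphi+\tau \le e^r(\mu\varphi+\tau)$ for all $\varphi$. These conditions are affine in $\varphi$ and affine in $\nu$. Also $\log$ is $(1/\tau)$-Lipschitz on $[\tau,\infty)$. This gives (1).

With one argument fixed, each map in (2) is a Markov kernel in the other. Markov kernels do not increase $\|\cdot\|_1$, and they pull back $[0,1]$-valued functions to $[0,1]$-valued functions.

For (3), consider first a decision, and let
\[ q_c(x,y) = \frac{U_c(x,y)+\tau}{p_c(x)+\tau} \in (0,1] \]
Both $U_c(x,y)$ and $p_c(x)$ are expectations of $[0,1]$-valued functions, so $|q_c - q_{c'}| \le |\log q_c - \log q_{c'}| \le 2\,d(c,c')$. The regret is a maximum of differences of two values of $q_c$, which proves the claim for decisions. For composites it follows by induction from (2).
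\end{IEEEproof}

\section{Examples of programs}\label{sec:examples}

The last example in \cite{ghwz} has a monopolist who sells to two competing firms. We can nest this pattern. Let $P$ be a set of prices and $Q$ a set of demand levels, and let a market be a module $(P,1) \to (Q,1)$. The simplest market $\M_0$ is a chance atom representing consumers. Define
\[ \M_{j+1} = \mathcal E \circ (\id_{(P^2,2)} \otimes \M_j \otimes \M_j) \circ \D' \]
Here $\D' : (P,1) \to (P^4,2)$ contains one decision, a firm that sees its input price and sets its own. It outputs both prices, together with a noisy signal of the second for each downstream market. The chance atom $\mathcal E : (P^2 \times Q^2, 2) \to (Q,1)$ pays the firm and reports its demand.

The market $\M_j$ has $2^j-1$ firms and a program with $O(j)$ modules, and its boundaries do not depend on $j$. Each firm's incentives depend on the strategies of the firms above and below it.

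Our second example shows the obstacle. Let $\V_0$ be a module that outputs a bit, and let
\[ \V_{j+1} = \mathrm{maj} \circ (\V_j \otimes \V_j \otimes \V_j) \]
output the majority of three. If each copy outputs $1$ with probability $\frac12+\eta$, then the majority is $1$ with probability
\begin{equation}\label{eq:maj}
\tfrac12 + \tfrac32\eta - 2\eta^3
\end{equation}
The bias keeps its sign and never shrinks in absolute value, and it grows by a factor of at least $11/8$ while $|\eta| \le 1/4$. Two profiles of $\V_0$ with exponentially close behaviours can thus lead, when copied, to very different behaviours of $\V_j$. The nesting of $\otimes$ matters here. For chains with boundedly many states the analogous sensitivity is only polylogarithmic in their length \cite{svw}.

So we cannot treat a behaviour as if it were a nearby grid point. On the other hand, by Lemma~\ref{lem:metric}, changing a \emph{single} copy of $\V_0$ has only a small effect on $\V_j$. The analysis of our solver rests on this second fact.

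\section{Tables}\label{sec:tables}

Fix $\eps \in (0,1]$, take $\eps$ and $\tau$ rational, and put
\[ \delta = \frac{\eps}{250Nh^2} \qquad \alpha = 12Nh\delta \]
We first choose a finite net of distributions. Let $\kappa = \delta/4$, and let $V$ consist of $0$ and those numbers $(1+\kappa)^{-i}$, $i \ge 0$, that are at least $\kappa\tau/N$. For $|\Omega| \le N$, let $\Gamma(\Omega) \subseteq \Delta(\Omega)$ consist of the normalisations of the nonzero vectors in $V^\Omega$. Its size is at most
\[ L := |V|^N \le \big(2Nh\,\eps^{-1}\log(3/\tau)\big)^{O(N)} \]
Given $\mu \in \Delta(\Omega)$, round each coordinate down to $V$ and normalise. We call the result $\hat\mu$ the \emph{rounding} of $\mu$.

\begin{lemma}\label{lem:net}
The rounding is well defined, $\supp\hat\mu \subseteq \supp\mu$, and $d(\mu,\hat\mu) \le \delta$.
\end{lemma}

\begin{IEEEproof}
Let $\mu' \le \mu$ be the vector before normalisation. Then $\mu(\omega) \le (1+\kappa)(\mu'(\omega) + \kappa\tau/N)$, so $\mu\varphi \le (1+\kappa)(\mu'\varphi + \kappa\tau)$ for all $\varphi : \Omega \to [0,1]$. Taking $\varphi = 1$ shows that $\mu'$ has mass at least $1-2\kappa \ge 1/2$. Hence $\mu' \le \hat\mu \le \mu/(1-2\kappa)$, and
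\[ 1-2\kappa \le \frac{\mu\varphi+\tau}{\hat\mu\varphi+\tau} \le 1+2\kappa \]
Both bounds have logarithm at most $4\kappa = \delta$ in absolute value.
\end{IEEEproof}

A \emph{table} for a module $\G$ assigns a finite set $T_\G(g) \subseteq \Sigma_\G$ to each $g \in \Gamma(\Ctx(\G))$. Suppose that $\G = \G_1 * \G_2$ and that its parts have tables. We call $(\sigma_1,\sigma_2)$ an \emph{$r$-candidate} for $g$ if there are $g_1, g_2$ with $\sigma_i \in T_{\G_i}(g_i)$ and
\[ d(g_1, \Loc_1(g,[\sigma_2])) \le r \qquad d(g_2, \Loc_2(g,[\sigma_1])) \le r \]
That is, each part finds itself in nearly the context for which it was stored.

\begin{definition}\label{def:valid}
Tables for the modules of a program are \emph{valid} if the following hold for every $\G$ and $g$:
\begin{itemize}
\item If $\G$ is a chance atom then $T_\G(g) = \Sigma_\G$.
\item If $\G$ is a decision then
\[ T_\G(g) = \{ \sigma \in \Gamma(Y^X) \mid \reg(\sigma,g) \le \eps/2 \} \]
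\item If $\G$ is a composite then every element of $T_\G(g)$ is a $2\alpha$-candidate for $g$. Moreover every $\alpha$-candidate $\sigma$ for $g$ has a \emph{representative}, meaning some $\sigma' \in T_\G(g)$ with $d([\sigma],[\sigma']) \le 4\delta$.
\end{itemize}
\end{definition}

The choice of representatives is arbitrary, and nothing in the definition refers to the places where a module is used.

\begin{proposition}\label{prop:sound}
If the tables are valid, $\G$ has height $j$ and $\sigma \in T_\G(g)$, then $\reg(\sigma,g) \le \eps/2 + 8\alpha j$.
\end{proposition}

\begin{IEEEproof}
This is immediate for atoms. In a composite, the local context of $\sigma_i$ is within $2\alpha$ of some $g_i$ with $\sigma_i \in T_{\G_i}(g_i)$. By Lemma~\ref{lem:metric}(3) this adds at most $8\alpha$ to the regret of $\sigma_i$, and we conclude by induction.
\end{IEEEproof}

Let $B$ bound the bit lengths of the rational numbers in the input, including $\eps$ and $\tau$. Operators are given by listing their values, and we use a random access machine.

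\begin{proposition}\label{prop:compute}
Valid tables with $|T_\G(g)| \le L$ can be computed in time
\[ s \cdot B^{O(1)} \cdot \big(2Nh\,\eps^{-1}\log(3/\tau)\big)^{O(N)} \]
\end{proposition}

\begin{IEEEproof}
We process the modules in order. The tables of atoms are computed directly. A profile of a composite is stored as two pointers into the tables of its parts.

Exact behaviours may need exponentially many bits, so with each profile we store an estimate $\langle\sigma\rangle \in \Delta(\Lens(\G))$. Let $\xi = 2^{-h-1}\delta\tau$. For an atom we approximate $[\sigma]$, and for a composite we approximate $\langle\sigma_1\rangle * \langle\sigma_2\rangle$, by a dyadic distribution within $\xi$ in $\|\cdot\|_1$. This takes $O(\log(N/\xi))$ bits per coordinate. By Lemma~\ref{lem:metric}(2) and induction, $\|\langle\sigma\rangle - [\sigma]\|_1 \le (2^{j+1}-1)\xi$ at height $j$. Hence $d(\langle\sigma\rangle,[\sigma]) \le \delta$ always.

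Fix a rational $\rho$ with $\alpha+\delta \le \log\rho \le \alpha+2\delta$. For a composite, run through all $g, g_1, g_2$ and all $\sigma_i \in T_{\G_i}(g_i)$. Accept $(\sigma_1,\sigma_2)$ for $g$ if both candidate inequalities hold with $r = \log\rho$ when behaviours are replaced by their estimates. By Lemma~\ref{lem:metric}(1) this takes $O(2^N)$ comparisons of rationals. Every $\alpha$-candidate is accepted. Every accepted pair is an $(\alpha+3\delta)$-candidate, and so a $2\alpha$-candidate.

Among the pairs $\sigma$ accepted for $g$, keep one for each value of the rounding of $\langle\sigma\rangle$. Two pairs with the same value have behaviours within $4\delta$, so the tables are valid. Each module requires at most $L^5$ tests, on numbers whose length is polynomial in $B$, $N$, $h$, $1/\eps$ and $\log(3/\tau)$.
\end{IEEEproof}

Rounding a behaviour to the net serves only to decide which profiles to discard. A profile that is kept retains its accurate estimate.

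\section{Switching systems}\label{sec:switching}

Fix any valid tables. We must show that they are not empty. It would be natural to start from an exact equilibrium and follow its representatives up the program, but the distance to them can double at each level. We use a different invariant. It appears only in the proof, so its size does not matter.

\begin{definition}
A \emph{switching system} for $\G$ consists of integers $m, M \ge 0$ and the following data, where $W = \Delta(\Ctx(\G)) \times [-2,2]^m$:
\begin{itemize}
\item A continuous map $F : W \to \RR^m$ satisfying the \emph{face condition}, that $z_i F_i(c,z) > 0$ whenever $|z_i| = 2$
\item A continuous map $\theta : W \to \RR^M$, whose coordinates are called \emph{switches}
\item A \emph{labelling} $\Lambda : \{-1,1\}^M \to \Sigma_\G$
\end{itemize}
A \emph{solution} is a point $e \in W$ with $F(e) = 0$. For $e \in W$ we put
\[ Q(e) = \{ t \in \{-1,1\}^M \mid t_i\,\theta_i(e) \ge 0 \text{ for all } i \} \]
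\end{definition}

The set $Q(e)$ is a nonempty discrete cube, with one free coordinate for each switch that vanishes at $e$. We think of the labels of $Q(e)$ as the profiles on offer at $e$. As $e$ moves through the solutions, switches change sign and the label changes in steps.

\begin{definition}
A switching system is \emph{$\lambda$-good} if at every solution $e = (c,z)$:
\begin{enumerate}
\item[(a)] For each $t \in Q(e)$ there is $g$ with $d(g,c) < 2\delta$ and $\Lambda(t) \in T_\G(g)$.
\item[(b)] If $t,t' \in Q(e)$ differ in one coordinate, then $d([\Lambda(t)],[\Lambda(t')]) \le \lambda$.
\end{enumerate}
It is \emph{generic} if fewer than $N$ switches vanish at each solution.
\end{definition}

There are as many equations $F_i = 0$ as there are variables $z_i$. So we expect the solutions to have the dimension of the simplex of contexts, which is less than $N$ however large the module is. The next lemma makes this precise.

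\begin{lemma}\label{lem:generic}
If $\G$ has a $\lambda$-good switching system, then it has one that is $\lambda$-good and generic.
\end{lemma}

\begin{IEEEproof}
Keep $\Lambda$ fixed. We claim that the pairs $(F,\theta)$ giving $\lambda$-good systems form an open set in the uniform norm. The face condition is open by compactness. Suppose that $(F,\theta)$ is $\lambda$-good, that $(F^n,\theta^n) \to (F,\theta)$, and that (a) or (b) fails for the $n$th pair at a solution $e^n$. Passing to a subsequence, $e^n \to e$, and then $F(e) = 0$. For large $n$, $\theta^n_i(e^n)$ has the same strict sign as $\theta_i(e)$ whenever $\theta_i(e) \neq 0$. So the cube $Q^n(e^n)$ of the $n$th system is contained in $Q(e)$, and (b) holds at $e^n$. Condition (a) at $e$ is witnessed by finitely many strict inequalities that are continuous in $c$, so it too holds at $e^n$ for large $n$. This contradiction proves the claim.

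By the Weierstrass approximation theorem we may now assume that $F$ and $\theta$ are polynomial. For a set $I$ of $N$ switches, consider the map
\[ (F,\theta_I) : W \to \RR^{m+N} \]
It is Lipschitz, and $W$ is a polytope of dimension at most $m+N-1$, so its image has Lebesgue measure zero. There are finitely many $I$. Hence there are arbitrarily small $(a,a') \in \RR^m \times \RR^M$ such that, for every $I$, the point $(a,a'_I)$ lies outside the image of $(F,\theta_I)$. The pair $(F-a, \theta-a')$ is then generic, and by the claim it is $\lambda$-good when $(a,a')$ is small enough.
\end{IEEEproof}

In a generic system, the behaviour of the labels is close to a continuous function.

\begin{lemma}\label{lem:output}
For a generic $\lambda$-good system there is a continuous map $\Phi : W \to \Delta(\Lens(\G))$ such that
\[ d(\Phi(e),[\Lambda(t)]) \le N\lambda \]
for every solution $e$ and every $t \in Q(e)$.
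\end{lemma}

\begin{IEEEproof}
At a solution $e'$ the cube $Q(e')$ has dimension less than $N$. By (b), the behaviours of any two of its labels are within $N\lambda$. Choose $t_{e'} \in Q(e')$. Let $O_{e'}$ be the open set of points at which every switch that is nonzero at $e'$ has the same strict sign as at $e'$. Then $e' \in O_{e'}$, and $Q(e) \subseteq Q(e')$ for all $e \in O_{e'}$.

Finitely many of the sets $O_{e'}$, together with the set $\{F \ne 0\}$, cover $W$. Take a partition of unity subordinate to this cover. Use it to average the values $[\Lambda(t_{e'})]$ on $O_{e'}$ and an arbitrary constant value on $\{F \neq 0\}$, and call the result $\Phi$.

Let $e$ be a solution and $t \in Q(e)$. Each value with positive weight at $e$ is some $[\Lambda(t_{e'})]$ with $t, t_{e'} \in Q(e')$, so it lies within $N\lambda$ of $[\Lambda(t)]$. Balls are convex, so the same holds for $\Phi(e)$.
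\end{IEEEproof}

We come to the central step. The parameter $\lambda$ grows only additively under composition.

\begin{proposition}\label{prop:system}
Every module of height $j$ has an $8(j+1)\delta$-good switching system.
\end{proposition}

\begin{IEEEproof}
We begin with switches that locate the context. For a large integer $K$, the \emph{grid switches} of $\G$ are the functions $c(\omega) - i/K$, for $\omega \in \Ctx(\G)$ and $0 \le i \le K$. Let $Q_0(c)$ be the cube of sign vectors that they allow at $c$. If $Q_0(c)$ and $Q_0(c')$ meet, then no $i/K$ lies strictly between $c(\omega)$ and $c'(\omega)$, and so $\|c-c'\|_1 \le N/K$. For each sign vector $t_0$ lying in some $Q_0(c)$, choose one such context $c_{t_0}$, and let $g_{t_0}$ be its rounding. For large $K$, Lemmas~\ref{lem:metric} and~\ref{lem:net} give
\begin{equation}\label{eq:grid}
d(g_{t_0},c) < 2\delta \quad\text{whenever } t_0 \in Q_0(c)
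\end{equation}
We now use induction on $j$. Labels that we do not specify are arbitrary.

{\em Chance atoms:} Take $m = M = 0$, with the unique profile as label. Condition (a) holds with $g = \hat c$, and (b) is vacuous.

{\em Decisions:} Let $\br(c)$ be the mixed strategy that plays $f$ with probability proportional to $\max(0, \eps/4 - \reg(f,c))$. Some $f$ has regret $0$, so $\br$ is well defined and continuous. Take $m = 0$ and the grid switches. By uniform continuity we can choose $K$ so that $d(\br(c_{t_0}),\br(c)) \le \delta$ whenever $t_0 \in Q_0(c)$.

Let $\Lambda(t_0)$ be the rounding of $\br(c_{t_0})$. Rounding does not enlarge the support, so
\[ \reg(\Lambda(t_0), g_{t_0}) \le \eps/4 + 4\delta \le \eps/2 \]
Thus $\Lambda(t_0) \in T_\G(g_{t_0})$, and (a) follows from (\ref{eq:grid}). All labels of $Q_0(c)$ are within $2\delta$ of $\br(c)$, so (b) holds with $4\delta$.

{\em Composites:} Let $\G = \G_1 * \G_2$ and $\lambda = 8j\delta$. By induction and Lemma~\ref{lem:generic}, each $\G_i$ has a generic $\lambda$-good system $(F^{(i)},\theta^{(i)},\Lambda_i)$. Write $z^{(i)}$ for its variables, $Q_i$ for its cubes, and $\Phi_i$ for the map of Lemma~\ref{lem:output}. If $\G_1 = \G_2$ we use two separate copies of the variables and switches.

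The variables of the new system are $(y^{(1)},z^{(1)},y^{(2)},z^{(2)})$, where $y^{(i)} \in [-2,2]^{\Ctx(\G_i)}$. Let $c_i$ be the Euclidean nearest point to $y^{(i)}$ in $\Delta(\Ctx(\G_i))$, and let $e_i = (c_i,z^{(i)})$. The map $F$ has four blocks:
\begin{align*}
&y^{(1)} - \Loc_1(c,\Phi_2(e_2)) && F^{(1)}(e_1) \\
&y^{(2)} - \Loc_2(c,\Phi_1(e_1)) && F^{(2)}(e_2)
\end{align*}
The face condition holds for the variables $y^{(i)}$ because probabilities lie in $[0,1]$, and it is inherited for the variables $z^{(i)}$.

The switches are the grid switches of $\G$, together with $\theta^{(1)}(e_1)$ and $\theta^{(2)}(e_2)$. Therefore
\[ Q(e) = Q_0(c) \times Q_1(e_1) \times Q_2(e_2) \]
For $t = (t_0,t_1,t_2)$, put $\sigma_t = (\Lambda_1(t_1),\Lambda_2(t_2))$. Whenever $g_{t_0}$ is defined and $\sigma_t$ is an $\alpha$-candidate for it, let $\Lambda(t) \in T_\G(g_{t_0})$ be a representative of $\sigma_t$.

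To check (a), let $e$ be a solution and $t \in Q(e)$. Each $e_i$ is a solution of the $i$th system, and $c_1 = y^{(1)} = \Loc_1(c,\Phi_2(e_2))$. By (a) for $\G_1$ there is $g_1$ with $\Lambda_1(t_1) \in T_{\G_1}(g_1)$ and $d(g_1,c_1) < 2\delta$. By Lemma~\ref{lem:metric}(2), inequality (\ref{eq:grid}) and Lemma~\ref{lem:output},
\begin{align*}
&d\big(g_1, \Loc_1(g_{t_0},[\Lambda_2(t_2)])\big) \\
&\quad \le d(g_1,c_1) + d(c,g_{t_0}) + d(\Phi_2(e_2),[\Lambda_2(t_2)]) \\
&\quad \le 4\delta + N\lambda \le 4\delta + 8Nh\delta \le \alpha
\end{align*}
The same holds with the two parts exchanged. So $\sigma_t$ is an $\alpha$-candidate for $g_{t_0}$. Hence $\Lambda(t) \in T_\G(g_{t_0})$, and (a) follows from (\ref{eq:grid}).

To check (b), let $t,t' \in Q(e)$ differ in one coordinate. Then $\sigma_t$ and $\sigma_{t'}$ differ in at most one of their two components, and the behaviour of that component changes by at most $\lambda$. By Lemma~\ref{lem:metric}(2), $d([\sigma_t],[\sigma_{t'}]) \le \lambda$. Passing to the two representatives adds at most $8\delta$, and $\lambda + 8\delta = 8(j+1)\delta$.
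\end{IEEEproof}

The composite system need not be generic, since it inherits the vanishing switches of both parts. Left alone, their number could double at every level. Lemma~\ref{lem:generic} brings it back below $N$ before the next composition, at no cost in $\lambda$.

{\em Relationship with classical topology:} The idea of following fixed points as a parameter varies goes back at least to Browder \cite{browder}. Lemma~\ref{lem:generic} adapts the general position argument behind cellular approximation, which pushes a space of low dimension into a low skeleton of a complex. We use cubes because each edge of a product of cubes moves only one factor, and this matches Lemma~\ref{lem:metric}(2).

\section{Solving programs}\label{sec:solving}

We use the Poincar\'e--Miranda theorem \cite{miranda}: a continuous map $F : [-2,2]^m \to \RR^m$ with $z_iF_i(z) \ge 0$ whenever $|z_i| = 2$ has a zero.

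\begin{theorem}\label{thm:nonempty}
Take any valid tables for a program. For every module $\G$ and every $c \in \Delta(\Ctx(\G))$ there is $g$ with $d(g,c) < 2\delta$ and $T_\G(g) \ne \emptyset$. For any such $g$, every element of $T_\G(g)$ is an $(\eps,\tau)$-equilibrium in $c$.
\end{theorem}

\begin{IEEEproof}
Take the system of Proposition~\ref{prop:system}. By the face condition and the Poincar\'e--Miranda theorem it has a solution $e = (c,z)$. The cube $Q(e)$ is nonempty, so (a) gives the required $g$. By Proposition~\ref{prop:sound} and Lemma~\ref{lem:metric}(3), each $\sigma \in T_\G(g)$ has
\[ \reg(\sigma,c) \le \frac\eps2 + 8\alpha h + 8\delta = \frac\eps2 + (96Nh^2+8)\delta \le \eps \]
as required.
\end{IEEEproof}

A profile is in \emph{shared form} if it is given as a list whose entries are profiles of atoms or pairs of pointers to earlier entries. A player is named by a path from the root of the unfolded tree, and her strategy is found by following at most $h$ pointers.

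\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes a program, a rational mixed context $c$ for its root, and rationals $\eps,\tau \in (0,1]$, and returns an $(\eps,\tau)$-equilibrium in $c$ in shared form. Its running time is
\[ s \cdot B^{O(1)} \cdot \big(2Nh\,\eps^{-1}\log(3/\tau)\big)^{O(N)} \]
In particular, fix $w$ and consider programs over $\circ$ and $\otimes$ whose boundaries have size at most $w$. For these programs an $\eps$-Nash equilibrium can be computed in shared form, in time polynomial in $1/\eps$ and the length of the input.
\end{theorem}

\begin{IEEEproof}
Compute tables by Proposition~\ref{prop:compute}. Among the $g$ for which the root's table is nonempty, take one nearest to $c$, and return any entry for it. Theorem~\ref{thm:nonempty} shows that this succeeds and is correct. For the last statement take $N = w^{w^2+w}$, $h \le s$ and $\tau = 1/N$, and halve $\eps$.
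\end{IEEEproof}

For the market $\M_j$ of Section~\ref{sec:examples} and fixed $\eps$, the time is polylogarithmic in the number of firms. The tables do not depend on $c$. Once $N$, $h$, $\eps$ and $\tau$ are fixed, a module can therefore be solved once and its table used in every program with these parameters that contains it.

\section{Programs without reuse}\label{sec:flat}

A \emph{term} is a program in which every module other than the root is used exactly once. The size of our tables depends on the height of a program, and not on its number of atoms. We can therefore gain by rebalancing a term, even though it has no sharing to exploit.

\begin{theorem}\label{thm:flat}
Fix $N$. For a term with $n \ge 2$ atoms and a rational mixed context, an $(\eps,\tau)$-equilibrium can be computed in time
\[ n \cdot \big(B\,\eps^{-1}\log(2n)\log(3/\tau)\big)^{O(1)} \]
where the implied constants depend only on $N$.
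\end{theorem}

\begin{IEEEproof}
Consider a term of type $A'$ with one hole of type $A$, and fix a lens at each of its atoms. This determines two functions. The first, $\phi : \Lens(A) \to \Lens(A')$, gives the lens of the whole from the lens in the hole. The second, $\psi : \Ctx(A') \to \Ctx(A)$, gives the local context of the hole. So we introduce a type $A \multimap A'$ whose lenses are all such pairs of functions $(\phi,\psi)$, and whose contexts are the pairs $(\ell,c) \in \Lens(A) \times \Ctx(A')$. Both sets have at most $N^{2N}$ elements.

The bare hole is the chance atom concentrated on $(\id,\id)$. We use three kinds of operator:
\begin{itemize}
\item \emph{Filling} a hole sends $(\phi,\psi)$ and $\ell$ to $\phi(\ell)$. In context $c$, the local contexts are $(\ell,c)$ and $\psi(c)$.
\item \emph{Nesting} sends an outer $(\phi,\psi)$ and an inner $(\phi',\psi')$ to $(\phi\phi',\psi'\psi)$. In context $(\ell,c)$, the local contexts are $(\phi'(\ell),c)$ and $(\ell,\psi(c))$.
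\item \emph{Partial application} of an original operator sends $\ell_1$ to $(\ell_1 * -, \Loc_2(-,\ell_1))$. In context $(\ell_2,c)$, the local context is $\Loc_1(c,\ell_2)$. There is a symmetric version for the other argument. We make these binary by adding a chance atom whose type consists of two singletons.
\end{itemize}
Tree contraction \cite{adkp} assembles any term with $n$ atoms by $O(n)$ such operations. It uses each atom once, arranges the operations in a tree of height $O(\log n)$, and takes time $O(n\log n)$.

By induction on the assembly, the lens of each piece with a hole is the pair $(\phi,\psi)$ described above. Also by induction, in context $(\ell,c)$ each atom of such a piece receives the local context that it had originally with $\ell$ in the hole and $c$ outside. Pieces without a hole likewise keep their lenses and local contexts. So the new term has the same players and the same regrets. Apply Theorem~\ref{thm:main} with $s = O(n)$, $h = O(\log n)$ and $N^{2N}$ in place of $N$.
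\end{IEEEproof}

\section{Choosing between equilibria}\label{sec:hard}

The solver finds some approximate equilibrium, and it may discard others with very different payoffs. We now show that this is unavoidable. The proof combines a reduction from \textsc{Partition}, a problem already used for influence diagrams (see \cite{mcz}), with amplification in the style of Valiant \cite{valiant}.

\begin{theorem}\label{thm:hard}
Consider programs over $\circ$ and $\otimes$ with root of type $(1,1) \to (1,1)$ and boundaries of size at most $64$, in which all players receive the same payoff. It is NP-hard to distinguish the following cases:
\begin{itemize}
\item Some exact Nash equilibrium has payoff at least $3/4$.
\item Every profile has payoff at most $1/4$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\textsc{Partition} asks, given positive integers $a_1,\ldots,a_n$ with even sum $2H$, whether some subset sums to $H$. It is NP-hard \cite{karp}, and we may assume that all $a_i \le H$. Put $b_i = \sum_{j>i} a_j$ and
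\[ Z = \sum_i a_ib_i = 2H^2 - \tfrac12\sum_i a_i^2 \ge H^2 \]

We build a chain of $n$ stages on the five states $\mathrm{wait}, +, -, 0, 1$, starting in $\mathrm{wait}$. At stage $i$ a player who observes nothing chooses a sign. If the state is $\mathrm{wait}$ and $i<n$, then with probability $a_ib_i/\sum_{l \ge i} a_lb_l$ it becomes the chosen sign. If the state is already a sign, then with probability $a_i/(a_i+b_i)$ it is compared with the chosen sign, and becomes $1$ if they differ and $0$ if they agree. Otherwise the state is unchanged.

The chain compares the signs of players $i<j$ with probability $a_ia_j/Z$. If the players choosing $+$ have total weight $a$, it therefore ends in state $1$ with probability $a(2H-a)/Z$. Mixed profiles average these values. So the maximum is $H^2/Z$ if there is a partition, and at most $(H^2-1)/Z$ if not.

Let $\V_0$ output the final state with probability $1/2$, and otherwise an independent bit with mean $1 - (H^2-\frac12)/Z$. The largest probability with which $\V_0$ can output $1$ is $\frac12+\frac1{4Z}$ in the first case, and at most $\frac12-\frac1{4Z}$ in the second. Define $\V_j$ by recursive majority, as in Section~\ref{sec:examples}. Majority is monotone and the three copies have separate players, so the largest probability evolves according to (\ref{eq:maj}). For some $j = O(\log Z)$ it is at least $3/4$ in the first case and at most $1/4$ in the second.

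Finally, close $\V_j$ with a counit and copy the output bit backwards to every player as her payoff. Each $\V_i$ then has type $(1,1) \to (2,2)$. The boundaries in the chain have size at most $(5 \cdot 2)(2 \cdot 2) = 40$, and the largest boundary is $(2^3,2^3)$, of size $64$. A profile that maximises the common payoff is a Nash equilibrium, which completes the reduction.
\end{IEEEproof}

The same construction explains why we keep the convention of \cite{ghwz} that each decision is a separate player. Suppose that a single player owned all the decisions in this game. A $1/4$-Nash equilibrium would then have payoff within $1/4$ of the maximum. The payoff of a profile in shared form can be estimated in polynomial time, as in Proposition~\ref{prop:compute}, so finding such an equilibrium in shared form would be NP-hard.

\section{Conclusions and future work}\label{sec:conclusion}

For finite open games with bounded boundaries and one player per decision, the structure used to write a game is enough to find an approximate equilibrium in polynomial time. The solver follows the composition rules of \cite{ghwz} directly, and treats each module once. It cannot keep track of all equilibria, but the topological reason for the existence of one survives every round of discarding. Several questions remain.

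Firstly, our exponent is very large. Some cost in $w$ is to be expected. A bimatrix game with $m$ moves per player is a program with boundaries of size $O(m^2)$, and finding an $\eps$-Nash equilibrium of such a game is PPAD-hard for inverse polynomial $\eps$ \cite{cdt}. We do not know whether, for programs with reuse, the exponent of $s$ can be made independent of $w$.

Secondly, the profiles that we compute have small regret, but they need not be close to exact equilibria. They also carry little guarantee after observations of probability far below $\tau$. In a program such probabilities can be doubly exponentially small, so approximate sequential equilibria seem to need a further idea.

Lastly, a recursive definition describes a game with infinitely many players. Our parameters deteriorate with the height, so the method does not apply to such games as it stands. It would be interesting to know when they have approximate equilibria with a finite description.

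\end{document}
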